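# How Much Communication Can Block Selection Save? Limits for Block-Wise Push-Sum Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the block-wise push-sum protocol behind Block-SONATA, in which each of $N$ agents broadcasts one of $B$ blocks per iteration. We ask how much communication the best selection rule, even a centralized one, saves over sending whole vectors with the same weights. Accuracy $\varepsilon$ refers to a weighted mean of the agents' worst-case averaging errors.

For symmetric weights with spectrum bounded away from $-1$, whole-vector averaging matches any rule, up to a fixed additive error, at a constant multiple of its cost. Under cutoff, the multiple is asymptotically at most $2/(1+a)$ as $\varepsilon\downarrow0$, where $a$ bounds the self-weights from below. Hypercubes attain this constant. For $\varepsilon\le 1/(4N)$, the largest saving in this symmetric class has order exactly $\log(1/\varepsilon)$.

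On digraphs with self-weights bounded below, and for $\varepsilon\le1/(2N)$, the saving is $O(N^2\log(1/\varepsilon))$. A directed ring with $B\ge N$ saves $\Omega(N^2)$. The bounds transfer to Block-SONATA on a strongly convex quadratic problem.

## I. Introduction

A decision vector that is too long for one message must be sent in pieces, and someone must decide which piece goes when. In the Block-SONATA algorithm of Notarnicola, Sun, Scutari and Notarstefano [1], [2], every agent makes this choice on its own, subject to an essentially cyclic rule. The theory in [1] is asymptotic, while its experiments show the normalized iteration count $t/B$ falling as $B$ grows. We ask how far a good selection rule can reduce this count for the averaging protocol, on which both consensus and gradient tracking rest.

Earlier work falls into two groups: (i) rates for given or random update orders, and (ii) lower bounds valid for all orders.

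In the first group, the push-sum estimate of [3], used in [1], is an upper bound covering all admissible orders. Rates under random activation appear in [4] for push-sum and in [5], [6] for asynchronous averaging. They do not limit what a designed order can do.

The second group is closer to this paper. Young [7] showed that consistently ordered Gauss–Seidel is twice as fast as Jacobi. Varga [8] proved, for a class of nonsingular symmetric systems, that no other ordering of the sweep does better. Arbitrary sequences of mass-spreading moves were bounded on the line in the solution of the overhang problem [9], and on lattices, trees and other special graphs in [10]. Graphs on which every sequence of local averaging steps needs $\Omega(N^3)$ updates are given in [11]. We know of no comparison between the best order and synchronous averaging that holds network by network.

We prove such comparisons. Let $k_0(\varepsilon)$ be the cost of whole-vector averaging and $k^\star(\varepsilon)$ the cost under the best rule, both in vectors sent per agent. In the first three rows below, the spectrum is bounded away from $-1$. In the last row, the self-weights are bounded away from zero.

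| Weights | Limit for every rule | Example |
|---|---|---|
| Symmetric | $k_0(\varepsilon+\eta)\le\lceil Ck^\star(\varepsilon)/\eta^2\rceil$ | |
| Symmetric, with cutoff | $k_0/k^\star\le \frac{2+o(1)}{(1+a)(1-\varepsilon)}$ | Hypercube: at least $\frac{2-o(1)}{1+a}$ |
| Symmetric, $\varepsilon\le\frac1{4N}$ | $k_0/k^\star=O(\log\frac1\varepsilon)$ | Two clusters: $\Omega(\log\frac1\varepsilon)$ |
| Directed, $\varepsilon\le\frac1{2N}$ | $k_0/k^\star=O(N^2\log\frac1\varepsilon)$ | Ring, $B\ge N$: $\Omega(N^2)$ |

None of the limits depends on $B$. The difficulty is that a rule may pile up the push-sum weight of a block at a few agents, so that one broadcast moves much of it. We show that symmetry prevents this on average, while a directed cycle permits it.

Several ideas are borrowed. Combining a quadratic energy with Cauchy–Schwarz comes from [9], [10]. Comparing stopping rules with mixing times goes back to [12], and maximal functions were used to study cutoff in [13]. Lemma IV.1 is a quantitative form of the polygon argument of Dmitriev and Dynkin [14].

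Section II gives the set-up. Sections III and IV treat symmetric and directed networks, and Section V applies the results to Block-SONATA.

## II. Block-Wise Averaging: Set-up and Preliminaries

### A. Set-up

**Assumption II.1 (On the network).** The matrix $A\in\mathbb R^{N\times N}$, $N\ge2$, is nonnegative, column stochastic and irreducible, with diagonal entries at least $a>0$. □

Put $\sigma\triangleq2/(1+a)$. If the agents in a set $S$ broadcast a block, the protocol of [1] applies to it the matrix
$$A[S]\triangleq I-(I-A)D_S,$$
where $D_S$ is the diagonal indicator of $S$. Let $S_\ell^s$ be the set of agents selecting block $\ell$ at iteration $s$, and let
$$\Phi_\ell^t\triangleq A[S_\ell^{t-1}]\cdots A[S_\ell^0].$$
We drop $\ell$ and $t$ when they are clear. With unit initial weights, the weights and estimates at time $t$ are
$$\phi=\Phi\mathbf 1,\qquad x_i^t=\sum_j\frac{\Phi_{ij}}{\phi_i}x_j^0 .$$

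*On the error.* The largest deviation of $x_i^t$ from the average, over scalar inputs in $[0,1]$, is
$$E_i(\Phi)\triangleq\frac12\sum_j\Big|\frac{\Phi_{ij}}{\phi_i}-\frac1N\Big|.$$
We use the weighted mean
$$E(\Phi)\triangleq\sum_i\frac{\phi_i}{N}E_i(\Phi)=\frac1N\sum_j\big\|\Phi e_j-\phi/N\big\|_{\rm TV}.\tag{1}$$
A lower bound on $E$ is also a lower bound on the error of the worst agent.

*On the cost.* Define
$$k_0(\varepsilon)\triangleq\min\{m:E(A^m)\le\varepsilon\},\qquad k^\star(\varepsilon)\triangleq\min\{t/B: E(\Phi^t_\ell)\le\varepsilon\text{ for all }\ell\}.$$
The second minimum runs over all $t$ and all selection sequences, essentially cyclic or not. If all agents cycle through the blocks together, they reproduce $A^m$, so $k^\star\le k_0$. We call $k_0/k^\star$ the *saving*.

For blocks of dimension at least $N$, the single input $x_j^0=e_j$ has $\ell^1$ error $2E_i$ at agent $i$, for every selection sequence. Our lower bounds then also cover randomized and data-dependent rules.

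Let $k_{i\ell}$ count the broadcasts of block $\ell$ by agent $i$. Since $\sum_\ell k_{i\ell}=t$, for any $c_i\ge0$ some block satisfies
$$\sum_ic_ik_{i\ell}\le\frac tB\sum_ic_i.\tag{2}$$

### B. The Protocol as a Stopped Markov Chain

Fix a block and a selection sequence, and write $k_i=k_{i\ell}$. Let $(X_m)$ be the Markov chain with transition matrix $P\triangleq A^\top$ and stationary law $\mu$. Put $L\triangleq I-P$.

A token starts at $X_0$ and takes the next step of the chain whenever its holder broadcasts the block. Let $\tau$ be the number of steps it takes in $t$ iterations. Whether step $m+1$ is taken depends only on $X_0,\dots,X_m$, so $\tau$ is a stopping time. Moreover $\tau\le\sum_ik_i$, and $\Phi e_j$ is the law of $X_\tau$ given $X_0=j$.

## III. Limits on Symmetric Networks

The two lemmas of this section need only that $P$ be reversible with respect to $\mu$. Write
$$\langle f,g\rangle=\sum_i\mu_if_ig_i,\qquad \|f\|^2=\langle f,f\rangle,\qquad \mathcal D(f)=\langle f,Lf\rangle=\tfrac12\sum_{i,j}\mu_iP_{ij}(f_i-f_j)^2.$$
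Then $\mathcal D^{1/2}$ is a seminorm and $\mathcal D(|f|)\le\mathcal D(f)$.

Let $\omega\in(0,1/2]$ be such that every eigenvalue $\xi$ of $P$ is at least $-1+2\omega$. The choice $\omega=\min\{a,1/2\}$ always works. Considering the two signs of $\xi$ gives
$$|\xi|\le1-\omega(1-\xi)\le e^{-\omega(1-\xi)}.\tag{3}$$

### A. A Speed Limit for Broadcasts

For $f\in\mathbb R^N$, set
$$u^0=f,\qquad\delta^s=D_{S^s}u^s,\qquad u^{s+1}=u^s-L\delta^s,\qquad U_f=\sum_{s<t}\delta^s.$$
By reversibility, $u^t=f-LU_f$ is the density, with respect to $\mu$, of $\Phi\,{\rm diag}(\mu)f$. The map $f\mapsto U_f$ is linear and preserves nonnegativity.

**Lemma III.1.** Let $f\ge0$ and $K_f\triangleq\sum_i\mu_ik_if_i^2$. Then
$$\langle U_f,f\rangle\le\sigma K_f,\qquad\mathcal D(U_f)\le K_f .$$

*Proof.* Let $U^s=\sum_{r<s}\delta^r$, so that $LU^s=f-u^s$. We have $\langle\delta^s,u^s\rangle=\|\delta^s\|^2$. Since $\delta^s\ge0$, we also have $\langle\delta^s,P\delta^s\rangle\ge a\|\delta^s\|^2$. Hence
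$$\mathcal D(U^{s+1})-\mathcal D(U^s)=2\langle\delta^s,f-u^s\rangle+\langle\delta^s,L\delta^s\rangle\le2\langle\delta^s,f\rangle-(1+a)\|\delta^s\|^2.$$
Put $q=(\sum_s\|\delta^s\|^2)^{1/2}$. By Cauchy–Schwarz,
$$\langle U_f,f\rangle=\sum_s\langle\delta^s,D_{S^s}f\rangle\le q\sqrt{K_f}.$$
Summing the increments gives
$$0\le\mathcal D(U_f)\le2q\sqrt{K_f}-(1+a)q^2\le K_f.$$
In particular $q\le\sigma\sqrt{K_f}$, which proves the first claim. ∎

Take $f=\mathbf 1$, $X_0\sim\mu$ and any $k\ge\sum_i\mu_ik_i$. Then $\langle U_{\mathbf 1},\mathbf 1\rangle=\mathbb E\tau$, and the law $\nu=\Phi\mu$ of $X_\tau$ has density $\mathbf 1-LU_{\mathbf 1}$. Therefore
$$\mathbb E\tau\le\sigma k,\qquad \nu(F)\le\mu(F)+\sqrt{k\,\mathcal D(F)}\quad\text{for all }F.\tag{4}$$
On average, then, no rule moves the token more than $\sigma$ times as fast as whole-vector averaging does.

### B. From Stopping Times to Fixed Times

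A rule might still gain by stopping tokens at well-chosen moments. The next lemma controls this effect. Define
$$E^\mu(\Phi)\triangleq\sum_j\mu_j\|\Phi e_j-\Phi\mu\|_{\rm TV},\qquad\beta_w\triangleq\max_{0\le f\le1}\|P^wf-\mu(f)\|\le\tfrac12 .$$
For symmetric $A$, the law $\mu$ is uniform and $E^\mu=E$.

**Lemma III.2.** Let $k\ge\sum_i\mu_ik_i$. For integers $r,w\ge0$ and $s\ge1$, with $m=r+s+w$,
$$E^\mu(A^m)\le E^\mu(\Phi)+\frac{\sigma k}{r+1}+\beta_w\left[\frac r{\omega s}+\sqrt{\frac k{\omega s}}\Big(1+\frac r{\omega s}\Big)\right].\tag{5}$$

*Proof.* For each $j$, choose an indicator function $f_j$ with
$$\|P^m(j,\cdot)-\mu\|_{\rm TV}=(P^mf_j)(j)-\mu(f_j).$$
Let $G_j=\max_{m-r\le n\le m}P^nf_j$, the maximum taken pointwise, so that $0\le G_j\le1$. Take $X_0\sim\mu$. The strong Markov property at $\tau$, followed by (4) and the definition of $E^\mu$, gives
$$\mathbb E f_{X_0}(X_m)\le\mathbb P(\tau>r)+\mathbb E\,G_{X_0}(X_\tau)\le\frac{\sigma k}{r+1}+E^\mu(\Phi)+\sum_j\mu_j\nu(G_j).$$

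It remains to bound $\nu(G_j)-\mu(f_j)$ by the last term of (5). By telescoping,
$$G_j\le F_j\triangleq P^mf_j+\sum_{n=m-r}^{m-1}|LP^nf_j|.$$
For $p\in\{\frac12,1,\frac32\}$, inequality (3) yields $|\xi|^s(1-\xi)^p\le(\omega s)^{-p}$. By the spectral theorem,
$$\|L^pP^nf_j\|\le\beta_w(\omega s)^{-p}\qquad\text{for } n\ge s+w.$$
Consequently,
$$\mu(F_j)\le\mu(f_j)+\frac{r\beta_w}{\omega s},\qquad \mathcal D(F_j)^{1/2}\le\frac{\beta_w}{\sqrt{\omega s}}\Big(1+\frac r{\omega s}\Big).$$
Applying (4) to $F_j$ finishes the proof. ∎

### C. The Largest Possible Saving

A sequence of networks has *cutoff* at times $T\to\infty$ if $E(A^{\lfloor cT\rfloor})$ tends to $1$ for each $0<c<1$ and to $0$ for each $c>1$. In that case $k_0(\varepsilon)\sim T$ for every fixed $\varepsilon\in(0,1)$.

**Theorem III.3.** Let $A$ be symmetric and satisfy Assumption II.1. For any number of blocks, the following hold.

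(i) *Fixed accuracy.* For all $\varepsilon,\eta>0$,
$$k_0(\varepsilon+\eta)\le\Big\lceil\frac{16\,k^\star(\varepsilon)}{\omega\eta^2}\Big\rceil .$$

(ii) *Cutoff.* Along a sequence with cutoff at $T$ and with $\omega$ bounded away from zero, for each fixed $\varepsilon\in(0,1)$,
$$k^\star(\varepsilon)\ge(1-\varepsilon-o(1))\,\frac{1+a}{2}\,T.$$

(iii) *High accuracy.* Let $\lambda$ be the smallest positive eigenvalue of $L$. For $0<\varepsilon\le1/(4N)$,
$$k^\star(\varepsilon)\ge\frac{1+a}{4\lambda},\qquad k_0(\varepsilon)\le\Big\lceil\frac6\omega\log\Big(\frac1\varepsilon\Big)k^\star(\varepsilon)\Big\rceil .$$

*Proof.* Fix an optimal selection sequence and put $k=k^\star(\varepsilon)$. For (i) and (ii), use (2) to choose a block with $\sum_i\mu_ik_i\le k$.

(i) The case $k=0$ is trivial. Otherwise it suffices to prove, for all $m\ge1$,
$$E^\mu(A^m)\le E^\mu(\Phi)+4u,\qquad u\triangleq\sqrt{k/(\omega m)}.\tag{6}$$
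We may assume $u\le1/4$. In (5), take $w=0$ and $r=\lfloor u\omega m\rfloor$, so that $s\ge7m/8$. Then $\sigma k/(r+1)\le2u$. The bracket is at most $\frac87u+\sqrt{8/7}\cdot\frac97u<3u$, and $\beta_0\le1/2$. This proves (6).

(ii) Fix $\eta\in(0,1/3)$. Take $r=\lfloor(1-3\eta)T\rfloor$ and $s=w=\lfloor\eta T\rfloor$. Since $E(A^m)$ is nonincreasing in $m$, the left side of (5) tends to $1$. The bracket stays bounded, because $k\le k_0(\varepsilon)\sim T$.

We claim that $\beta_w\to0$. Let $M=\lfloor2T\rfloor$ and $g=f-\mu(f)$ with $0\le f\le1$. Then
$$\|P^Mg\|^2\le\mu(|P^Mg|)\le E(A^M).$$
Hölder's inequality in an eigenbasis, together with $\|g\|\le1$, gives $\|P^wg\|^2\le E(A^M)^{w/M}$. This tends to zero, proving the claim.

Hence (5) gives $\liminf\sigma k/T\ge(1-3\eta)(1-\varepsilon)$. Let $\eta\downarrow0$.

(iii) Let $Lh=\lambda h$ with $\|h\|=1$. By (2), some block has $K_{|h|}\le k$. Since $|U_h|\le U_{|h|}$, Lemma III.1 gives
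$$\langle h,\Phi h\rangle=1-\lambda\langle h,U_h\rangle\ge1-\sigma\lambda k.$$
On the other hand, $\sum_jh_j=0$ and $\|h\|_\infty^2\le N$, so
$$\langle h,\Phi h\rangle=\frac1N\sum_{i,j}h_i\Big(\Phi_{ij}-\frac{\phi_i}N\Big)h_j\le2NE(\Phi)\le\frac12 .$$
Thus $k\ge1/(2\sigma\lambda)$, which is the first bound. By (3) and Cauchy–Schwarz, $E(A^m)\le\sqrt N e^{-\omega\lambda m}$. The second bound follows from $\sqrt N\le\varepsilon^{-1/2}$ and $1/\lambda\le4k$. ∎

The comparison (6) also covers reversible weights that are not symmetric, such as the out-degree weights on an undirected graph. Suppose $1/\kappa\le N\mu_j\le\kappa$ for all $j$. The mean distance of the columns of $\Phi$ from their barycenter is at most twice their mean distance from any fixed vector. Hence $E^\mu\le2\kappa E$ and $E\le2\kappa E^\mu$, and (6) gives
$$E(A^m)\le4\kappa^2\varepsilon+8\kappa\sqrt{k^\star(\varepsilon)/(\omega m)}.$$

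### D. Sharpness

We first show that the constant in (ii) is exact.

**Proposition III.4.** Fix $a,\varepsilon\in(0,1)$ and let $B\ge2$. Let $A=aI+(1-a)Q$, where $Q$ is the simple random walk on $\{0,1\}^n$. As $n\to\infty$, there is cutoff at $T=\frac{n\log n}{4(1-a)}$, and a cyclic rule gives
$$k^\star(\varepsilon)\le(1+o(1))\frac{1+a}2T.$$

*Proof.* The cutoff is classical [15], and we recall the argument. Let $d(m)$ be the total variation distance of $Q^m(j,\cdot)$ from the uniform law on its parity class. Parseval's identity gives
$$4d(m)^2\le\sum_{i=1}^{n-1}\binom ni\Big(1-\frac{2i}n\Big)^{2m}\le2\big[(1+e^{-4m/n})^n-1\big].\tag{7}$$
For fixed $c>1$, this tends to zero uniformly over $m\ge\frac c4n\log n$. In $m$ steps of $A$, the number of coordinate flips is binomial with mean $(1-a)m$, and its parity is asymptotically uniform. So $E(A^{\lfloor cT\rfloor})\to0$ for $c>1$.

For $c<1$, start at the origin and consider $\sum_i(-1)^{X_m(i)}$ at $m=\lfloor cT\rfloor$. Its mean is $n(1-2(1-a)/n)^m\gg\sqrt n$. Its variance is at most $n$, since $(1-4(1-a)/n)^m\le(1-2(1-a)/n)^{2m}$. Under $\mu$, its mean is $0$ and its variance is $n$. Chebyshev's inequality and symmetry give $E(A^m)\to1$.

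Now label the blocks modulo $B$. Let an agent of parity $p\in\{0,1\}$ select block $t+p$ at time $t$. In $kB$ iterations, each block is broadcast in $2k$ turns, alternately by the two parity classes.

After a flip, the token's next flip takes $2G-1$ turns, where $G\ge1$ is geometric with success probability $1-a$. These waits are independent, with mean $(1+a)/(1-a)$. The number of flips is therefore $(1+o(1))\sigma(1-a)k$ in probability. The flipped coordinates are independent of the flip times.

Take $k=\lceil cT/\sigma\rceil$ with $c>1$. By (7), each column of $\Phi$ is within $o(1)$ of a mixture of the uniform laws on the two classes, weighted by the law of the final parity. Each turn multiplies the difference between two parity laws by $a$. So all columns agree up to $o(1)$, and $E(\Phi)\to0$. ∎

Thus, as $n\to\infty$ and then $\varepsilon\downarrow0$, alternating the parity classes is optimal to first order among all selection rules.

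The logarithm in (iii) is also necessary, because block selection can make the averaging exact.

**Proposition III.5.** For every $N=2n\ge6$ there is a symmetric, positive semidefinite $A$ with positive entries such that, for all $B\ge2$ and $0<\varepsilon<1/2$,
$$k^\star(0)\le301(n+1),\qquad k_0(\varepsilon)\ge\frac{n+1}4\log\frac1{2\varepsilon}.$$
The first bound is achieved by an essentially cyclic rule.

*Proof.* Split the agents into halves $V_+\supset\{1,2\}$ and $V_-$, and let $h=\pm1$ on $V_\pm$. For $0\le\delta\le\delta_1\triangleq1/(n+1)$, put
$$A=\frac1N\big(\mathbf 1\mathbf 1^\top+(1-2\delta)hh^\top\big).$$
For $m\ge1$ we have $E(A^m)=\frac12(1-2\delta)^m\ge\frac12e^{-4\delta_1m}$. This gives the bound on $k_0$.

Consider the three sets of silent agents
$$F_1=\{1\}\cup V_-,\qquad F_2=\{1,2\},\qquad F_3=\{2\}\cup V_- .$$
The matrix $R_q=A[F_q^c]^\top$ is the transition matrix of the chain absorbed at $F_q$. Put $K=100(n+1)$ and $R=R_3^KR_2^KR_1^K$. We look for $\delta$ with $h^\top Rh=0$. At $\delta=0$ we have $Rh=h$, so $h^\top Rh>0$.

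At $\delta=\delta_1$, a step from $V_+$ lands at agent 1, at agent 2, or in $V_-$ with probability $\delta_1$ each. Applying the limits $R_1^\infty,R_2^\infty,R_3^\infty$ successively to $h$ gives the following values.

| After | Agent 1 | Agent 2 | Rest of $V_+$ | $V_-$ |
|---|---|---|---|---|
| $R_1^\infty$ | $1$ | $0$ | $0$ | $-1$ |
| $R_2^\infty$ | $1$ | $0$ | $1/2$ | $1/2$ |
| $R_3^\infty$ | $1/4$ | $0$ | $1/4$ | $1/2$ |

The last vector $v$ satisfies $h^\top v=-(n+1)/4$.

From outside $F_1$ or $F_3$, the mean absorption time is $1/(2\delta_1)$. For $F_2$, the mean times $t_\pm$ from $V_\pm\setminus F_2$ satisfy $3\delta_1t_+=1+\delta_1t_-$ and $t_-\le1/\delta_1+t_+$. So both are at most $2/\delta_1$. By Markov's inequality, $\|R_q^K-R_q^\infty\|_\infty\le1/25$ for each $q$. Hence, at $\delta=\delta_1$,
$$h^\top Rh\le-\frac{n+1}4+\frac{6n}{25}<0.$$
By continuity, $h^\top Rh=0$ for some $\delta\in(0,\delta_1)$. Fix this $\delta$.

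The matrix $A$ maps zero-sum vectors to multiples of $h$. The vector $R^\top h$ is orthogonal to both $\mathbf 1$ and $h$, so $AR^\top h=0$. Thus $AR^\top A$, a product of $3K+2\le301(n+1)$ broadcast matrices, has equal columns.

Apply this product to each block in turn, letting silent agents send any other block. Equal columns survive multiplication on either side by column stochastic matrices, so every block ends with $E=0$. Repeating the schedule makes it essentially cyclic. ∎

## IV. Limits on Directed Networks

### A. A Quadratic Bound on the Saving

Without reversibility the energy argument is unavailable. We replace it by a geometric one.

**Lemma IV.1.** For every row stochastic $P\in\mathbb R^{N\times N}$, $h\in\mathbb C^N$ and $\theta\in\mathbb R$,
$$|\theta|\,{\rm diam}(h)\le N\,\|(P-I)h-\mathrm i\theta h\|_\infty,$$
where ${\rm diam}(h)=\max_{j,j'}|h_j-h_{j'}|$.

*Proof.* We may assume that $h$ is nonconstant and, by conjugation, that $\theta>0$. Write the norm on the right as $\theta\eta$. The convex hull of the values of $h$ is a polygon with at most $N$ edges, a segment counting as two edges. Traverse it counterclockwise.

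Consider an edge from $v=h_j$ to $v'=v+lw$, with $l>0$ and $|w|=1$. Its outer normal is $-\mathrm iw$. Since $(Ph)_j$ lies in the polygon,
$${\rm Re}\big(\mathrm i\bar w\,((Ph)_j-v)\big)\le0.$$
As $(Ph)_j-v$ is within $\theta\eta$ of $\mathrm i\theta v$, it follows that ${\rm Re}(\bar wv)\ge-\eta$. Hence $|v'|^2-|v|^2\ge l^2-2\eta l$.

Sum over the edges, and let $p$ be the perimeter. Cauchy–Schwarz gives $0\ge p^2/N-2\eta p$. So ${\rm diam}(h)\le p/2\le N\eta$. ∎

**Theorem IV.2.** Under Assumption II.1, for any $B$ and $0<\varepsilon\le1/(2N)$,
$$k_0(\varepsilon)\le\Big\lceil\frac{80N^2}{a}\log\Big(\frac{10N}{a\varepsilon}\Big)\,k^\star(\varepsilon)\Big\rceil .$$

*Proof.* Let $k=k^\star(\varepsilon)$. By (2), some block has $\tau\le\sum_ik_i\le Nk$. Here $Nk\ge1$, because $E(I)>\varepsilon$.

By (1), any two columns of $\Phi$ are within $N\varepsilon\le1/2$ in total variation. Thus ${\rm diam}(\Phi^\top h)\le\frac12{\rm diam}(h)$ for all $h\in\mathbb C^N$. Optional stopping gives $\|\Phi^\top h-h\|_\infty\le Nk\|Lh\|_\infty$. Together these yield
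$${\rm diam}(h)\le G\|Lh\|_\infty,\qquad G\triangleq4Nk.\tag{8}$$

From now on, work on the $P$-invariant space $H=\{h\in\mathbb C^N:\mu(h)=0\}$ with the sup norm. There $\|h\|_\infty\le{\rm diam}(h)$. Let $z=e^{\mathrm i\theta}$ with $|\theta|\le\pi$, and let $f=(zI-P)h$. We have three estimates.

- If $|\theta|\le1/(2G)$, then (8) and $\|Lh\|_\infty\le\|f\|_\infty+|\theta|\|h\|_\infty$ give $\|h\|_\infty\le2G\|f\|_\infty$.
- If $0<|\theta|\le1/N$, then Lemma IV.1 and $|z-1-\mathrm i\theta|\le\theta^2/2$ give $\|h\|_\infty\le2N\|f\|_\infty/|\theta|$.
- If $|\theta|\ge1/N$, then $\|P-aI\|_\infty=1-a$ gives
$$\|f\|_\infty\ge\big(|z-a|-(1-a)\big)\|h\|_\infty\ge a(1-\cos\theta)\|h\|_\infty\ge\frac{a|\theta|}{5N}\|h\|_\infty .$$

With $b=5N/a$ and $\Gamma=2Gb$, these combine to
$$\|(e^{\mathrm i\theta}I-P)^{-1}\|_H\le\min\{\Gamma,\,b/|\theta|\}.$$

Put $\rho=1-1/(2\Gamma)$. By a Neumann series, the resolvent exists at $re^{\mathrm i\theta}$ for all $r\in[\rho,1]$, with at most twice this bound. The spectrum of $P$ on $H$ therefore lies in $|z|<\rho$, and Cauchy's formula gives
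$$(m+1)P^m=\frac1{2\pi\mathrm i}\oint_{|z|=\rho}z^{m+1}(zI-P)^{-2}\,dz.$$
Since $\int_{\mathbb R}\min\{\Gamma,b/|\theta|\}^2d\theta=4\Gamma b$, for $m\ge3\Gamma$ we obtain
$$\|P^m\|_H\le\frac{8\Gamma b}{\pi(m+1)}\rho^m\le b\,e^{-m/(2\Gamma)}.$$

Testing on centered indicators shows that each column of $A^m$ is within $\|P^m\|_H$ of $\mu$ in total variation. So $E(A^m)\le2\|P^m\|_H$. This is at most $\varepsilon$ once $m\ge2\Gamma\log(2b/\varepsilon)$, a threshold that exceeds $3\Gamma$. ∎

### B. Pipelining on a Ring

The exponent 2 cannot be lowered, even for doubly stochastic weights.

**Proposition IV.3.** On the directed ring $\mathbb Z_N$, $N\ge3$, let $A_{jj}=A_{j+1,j}=1/2$. Let $B\ge2$, $0<\varepsilon\le1/4$ and $W=2+\lceil\log_{3/2}(4N/\varepsilon)\rceil$. An essentially cyclic rule achieves $\max_iE_i\le\varepsilon$ on every block within $2BW+12N$ iterations, whereas
$$k_0(\varepsilon)\ge\frac{N^2}{\pi^2}\log\frac1{2\varepsilon}.$$
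In particular, the saving is $\Omega(N^2)$ for $B\ge N$ and $\varepsilon\le1/(2N)$.

*Proof.* Testing against the character $j\mapsto e^{2\pi\mathrm ij/N}$ gives
$$E(A^m)\ge\tfrac12\cos^m(\pi/N)\ge\tfrac12e^{-\pi^2m/N^2},$$
which proves the bound on $k_0$.

*One sweep.* In a sweep, agent $j\in\{0,\dots,N-2\}$ broadcasts the block at times $3j,\dots,3j+W-1$, and agent $o=N-1$ is silent. Let $\Psi$ be the resulting matrix.

The token's *lag* $Z_j$ is the positive part of its arrival time at $j$ minus $3j$. It is zero at the starting agent. Until the token is left behind,
$$Z_{j+1}=\max\{0,\,Z_j+G_j-3\},$$
where the $G_j\ge1$ are independent geometric variables with mean 2. Continue this recursion in any case.

Each $Z_j$ is distributed as a maximum of partial sums of independent copies of $G_0-3$. Since $\mathbb E(3/2)^{G_0-3}=8/9$, the maximal inequality for nonnegative supermartingales gives
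$$\mathbb P(Z_j\ge r)\le(2/3)^r.$$
Being left behind at $j$ requires $Z_j+G_j>W$, and hence $Z_{j+1}\ge W-2$. So every token reaches $o$ with probability at least $1-\zeta$, where $\zeta=N(2/3)^{W-2}\le\varepsilon/4$.

A token from $0$ reaches any given $j$ with zero lag with probability at least $1/3-\zeta\ge1/4$. It then behaves as a token started at $j$. Therefore
$$\Psi_{oj}\ge1-\zeta,\qquad\Psi_{ij}\le4\Psi_{i0}\qquad\text{for all }i,j.\tag{9}$$

*Two sweeps.* Follow $\Psi$ by its rotated copy $\Psi'$, which starts at $o$. Allow arbitrary broadcasts before and after, so that $\Phi=\Theta'\Psi'\Psi\Theta$ with $\Theta,\Theta'$ column stochastic. By (9), every column of $\Psi\Theta$ has mass at least $1-\zeta$ at $o$, and $Y=\Theta'\Psi'$ satisfies $Y_{ij}\le4Y_{io}$. Hence
$$(1-\zeta)Y_{io}\le\Phi_{ij}\le(1+3\zeta)Y_{io}.$$
It follows that $\Phi_{ij}/\phi_i\ge(1-4\zeta)/N$ for all $i,j$. Thus $E_i(\Phi)\le4\zeta\le\varepsilon$.

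*All blocks.* Split the blocks into two nonempty groups and process the groups in turn. For a group of $B'$ blocks, start the first sweeps at offsets $0,W,\dots,(B'-1)W$. No agent is asked to send two blocks at once, and all these sweeps end within $3N+B'W$ iterations. Then run the second sweeps in the same way. Agents with nothing scheduled send a block of the other group, which affects only its $\Theta$ or $\Theta'$.

The total is at most $12N+2BW$ iterations. Every agent sends every block, so the periodic extension is essentially cyclic. ∎

## V. Application to Block-SONATA

Consider the problem of [1], minimizing $\sum_if_i(x)+\sum_\ell g_\ell(x_\ell)$ subject to $x_\ell\in\mathcal K_\ell$, with
$$f_i(x)=-\frac1N\sum_{\ell=1}^Be_i^\top x_\ell,\qquad g_\ell(x_\ell)=\tfrac12\|x_\ell\|_2^2,\qquad\mathcal K_\ell=[0,1]^N.\tag{10}$$
It satisfies the assumptions of [1], has condition number one, and has solution $x^\star_\ell=\mathbf 1/N$.

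In Block-SONATA, agent $i$ minimizes over its selected block the function
$$v\mapsto\tilde f_{i,\ell}(v;x_{(i)})+\big(Ny_{(i,\ell)}-\nabla_\ell f_i\big)^\top v+g_\ell(v).\tag{11}$$
Here $y$ is the gradient tracker, initialized at the local gradient. The surrogate $\tilde f_{i,\ell}$ is strongly convex, with gradient $\nabla_\ell f_i$ at the current point. The agent moves a fraction $\gamma^t\in(0,1]$ of the way to the minimizer. Then $x$ and $y$ are averaged block-wise, and $y$ is corrected by the change in the local gradient.

**Proposition V.1.** Run Block-SONATA on (10) with any selection rule and any step-sizes in $(0,1]$.

(i) If $x^0_{(i,\ell)}=e_i$, then for every admissible surrogate,
$$\|x^t_{(i,\ell)}-x_\ell^\star\|_1=2E_i(\Phi_\ell^t).$$

(ii) If all agents start at $0$ and use linearized surrogates with proximal terms $\frac{\alpha_i}2\|v-x_{(i,\ell)}\|_2^2$, $\alpha_i>0$, then
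$$\|x^t_{(i,\ell)}-x_\ell^\star\|_1\ge E_i(\Phi_\ell^t).$$

*Proof.* The gradients are constant, so $z=-Ny$ follows block-wise averaging from $z_{(i,\ell)}^0=e_i$. Hence $z^t_{(i,\ell)}=(\Phi_{ij}/\phi_i)_{j}$.

(i) The gradient of (11) at the current point is $x_{(i,\ell)}-z_{(i,\ell)}$. If $x=z$, the optimization step does nothing, and averaging preserves the equality. By induction, $x^t=z^t$.

(ii) The minimizer of (11) is $(\alpha_ix_{(i,\ell)}+z_{(i,\ell)})/(1+\alpha_i)$. By induction, $0\le x^t\le z^t$ entrywise. The error is therefore at least $\sum_j(1/N-\Phi_{ij}/\phi_i)_+=E_i(\Phi)$. ∎

In either case, reaching error $\varepsilon$ at all agents and blocks takes at least $Bk^\star(\varepsilon)$ iterations. In case (i), whole-vector SONATA has errors $2E_i(A^m)$, so the comparisons and constructions of Sections III and IV carry over exactly.

These are worst-case statements about the cost of crossing the network. They do not exclude savings that come from the structure of a particular objective, such as the regression problem tested in [1].

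## VI. Conclusions

We bounded what any block-selection rule can gain in block-wise push-sum. For symmetric weights with spectrum away from $-1$, the gain is a constant factor if a fixed additive error is allowed. Under cutoff, the sharp constant as $\varepsilon\downarrow0$ is $2/(1+a)$. At high accuracy, the largest gain has order $\log(1/\varepsilon)$. On digraphs with self-weights at least $1/2$, the largest gain at high accuracy lies between orders $N^2$ and $N^2\log(1/\varepsilon)$. We have not closed this last logarithmic gap.

## References

[1] I. Notarnicola, Y. Sun, G. Scutari, G. Notarstefano, "Distributed big-data optimization via block-iterative convexification and averaging," arXiv:1805.00658.

[2] I. Notarnicola, Y. Sun, G. Scutari, G. Notarstefano, "Distributed big-data optimization via block-wise gradient tracking," arXiv:1808.07252.

[3] A. Nedić, A. Olshevsky, "Distributed optimization over time-varying directed graphs," *IEEE Trans. Autom. Control*, 2015.

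[4] B. Gerencsér, M. Kornyik, "On convergence rate bounds for Markovian push-sum algorithms," arXiv:2611.30824.

[5] D. Elboim, Y. Peres, R. Peretz, "The asynchronous DeGroot dynamics," arXiv:2209.05764.

[6] C. Gan, "Consensus time for asynchronous $\ell^p$ relaxation: graph dependence," arXiv:2609.03856.

[7] D. Young, "Iterative methods for solving partial difference equations of elliptic type," *Trans. Amer. Math. Soc.*, 1954.

[8] R. S. Varga, "Orderings of the successive overrelaxation scheme," *Pacific J. Math.*, 1959.

[9] M. Paterson, Y. Peres, M. Thorup, P. Winkler, U. Zwick, "Maximum overhang," *Amer. Math. Monthly*, 2009.

[10] L. Florescu, Y. Peres, M. Z. Rácz, "Optimal control for diffusions on graphs," *SIAM J. Discrete Math.*, 2018.

[11] G. Amir, F. Nazarov, Y. Peres, "Convergence rate of $\ell^p$-energy minimization on graphs: sharp polynomial bounds and a phase transition at $p=3$," arXiv:2508.19411.

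[12] D. Aldous, "Some inequalities for reversible Markov chains," *J. London Math. Soc.*, 1982.

[13] R. Basu, J. Hermon, Y. Peres, "Characterization of cutoff for reversible Markov chains," *Ann. Probab.*, 2017.

[14] N. Dmitriev, E. Dynkin, "On characteristic roots of stochastic matrices," *Izv. Akad. Nauk SSSR Ser. Mat.*, 1946.

[15] P. Diaconis, *Group Representations in Probability and Statistics*, IMS, 1988.
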